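# Uniform Interpolation for the λ-Calculus

Claude

*Autonomous unpublished manuscript*

### Deciding the Existence of Proof-Relevant Interpolants for Sum-Free and Hereditary Harrop Types

**Abstract.** Pitts' theorem gives every intuitionistic formula a single interpolant that serves for all its consequences in a given vocabulary. Lennon-Bertrand and Saurin asked whether this lifts from provability to λ-terms, and proposed two statements, *uniform* and *strongly uniform* interpolation. Both fail in general. We determine exactly when they hold, up to βη-equality, in two settings: for all types of the λ-calculus with functions and products, and for hereditary Harrop types in the calculus with non-empty sums. In each setting the two statements are equivalent to each other, to the existence of an interpolant with a universal property, and to a syntactic criterion that is PSPACE-complete. When conclusions may mention the empty type, the criterion for hereditary Harrop types is still necessary. It is then sufficient for both statements, provided every callback of the type can be answered.

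## 1 Introduction

**Uniform interpolation.** A Craig interpolant for $A\vdash B$ depends on both $A$ and $B$. Pitts [Pit92] showed that intuitionistic propositional logic can dispense with the second dependency. For every formula $A$ and set of atoms $L$, one formula over $L$ interpolates all entailments $A\vdash B$ whose shared atoms lie in $L$. This formula behaves as an existential quantification of the other atoms of $A$.

**Proof-relevant uniform interpolation.** Čubrić [Čub94] lifted Craig's theorem to proofs: every λ-term from $A$ to $B$ is a composite $u\circ v$ through a type in the shared vocabulary. Lennon-Bertrand and Saurin [LS26] gave a new, formalised proof, and asked whether Pitts' theorem lifts too. In their *uniform* statement the middle type depends only on $A$ and $L$. In their *strongly uniform* statement so does $v$.

Counting shows that neither always holds. Take $A=X\times(X\to X)\times(X\to q)$ and $L=\{q\}$. An element of $A$ generates a stream, and a term $t_n$ returns its first $n$ entries. If $q$ denotes a two-element set and $X$ denotes $\mathbb N$, then $t_n$ takes $2^n$ values. A type over $q$ denotes a fixed finite set, so it cannot mediate every $t_n$. The real question is therefore which types have uniform interpolants, and whether the two statements differ.

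**What a client can ask.** We read $A$ as a module with abstract types, and a term out of $A$ as a client. The client learns about the module through *queries*: it builds an abstract value and asks for a visible result. The stream admits queries of unbounded size. At higher types there are subtler obstacles, because the module can pass abstract values to a callback, and the client can query the module again from inside that callback. For instance, $(X\to X\to X)\to q$ seems to offer only two queries. Yet it has no uniform interpolant once clients can branch.

We show that a short list of obstacles is exhaustive. In their absence, every abstract value passed to a callback can be replaced by a finite record of visible methods, and these records assemble into an interpolant. In their presence, infinitely many queries can be answered independently, which rules out every candidate interpolant at once.

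**Contributions.** Call an interpolant *exact* if it is strongly uniform and the factor $u$ is unique.

- For hereditary Harrop types and $\bot$-free conclusions, uniform, strongly uniform and exact interpolants exist under one and the same criterion (Theorem 13). For *answerable* types, the first two equivalences extend to arbitrary conclusions.
- For the calculus with only $\to$, $\times$ and $\top$, the same holds for every type, with a simpler criterion (Theorem 24).
- Both criteria are PSPACE-complete (Theorem 25).

We do not classify types that contain $\bot$, or that have a hidden atom under a positive sum.

**Organisation.** Sec. 2 states the interpolation problems and reduces types to signatures. Sec. 3 gives the criterion. Sec. 4 builds the interpolant, and Sec. 5 proves necessity and uniqueness. Sec. 6 treats the calculus without sums, and Sec. 7 the complexity. Related work is discussed in Sec. 8, and Sec. 9 concludes.

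**Notations.** Equality of terms is βη-equality, that is, equality in the free bicartesian closed category. We write $\mathrm{Tm}(\Gamma,B)$ for the terms of type $B$ in context $\Gamma$ up to equality, $\mathrm{Tm}(A,B)$ when $\Gamma$ is one variable of type $A$, and $\circ$ for substitution. A *model* of a context interprets atoms by sets and variables by elements, with full function spaces. We write $\llbracket T\rrbracket$ for the set denoted by $T$.

## 2 The calculus and its interpolation problems

### 2.1 Normal forms and models

Types are built from atoms with $\to,\times,\top,+,\bot$. A type is *sum-free* if it contains neither $+$ nor $\bot$. We use two known results.

**Theorem 1** (Normal forms [LS26, Sec. 3]). *Every term is equal to a normal form $m$, defined together with neutrals $n$ by*

$$n::=x\mid \pi_i\,n\mid n\,m$$

$$m::=n\mid\star\mid(m,m)\mid\lambda x.m\mid\mathsf{inl}\,m\mid\mathsf{inr}\,m\mid\mathsf{raise}\,n\mid\mathsf{case}(n,\ x.m,\ x.m).$$

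*Every type in the derivation of a normal form is a subformula of its context or of its type.*

**Theorem 2** (Finite models, Scherer [Sch17]). *Equal terms agree in all models. Conversely, terms that agree in all models with finite, possibly empty, sets are equal.*

**Lemma 3** (Non-empty models). *Let $A$ and $B$ be $\bot$-free. Two terms of $\mathrm{Tm}(A,B)$ that agree whenever all atoms denote non-empty finite sets are equal.*

*Proof.* We use Friedman's partial surjections [Fri75]. Let $\rho$ assign finite sets to atoms, and let $\rho'$ add one element to each. Consider the logical relation between $\rho'$ and $\rho$ that is the identity on each $\rho(q)$.

By induction, every $\bot$-free type is non-empty under $\rho'$, and the relation at that type is a partial surjection. At function types, surjectivity on the domain makes the relation functional. To lift a function, choose preimages of its values on related arguments, and arbitrary values elsewhere. Agreement under $\rho'$ thus implies agreement under $\rho$, and Theorem 2 applies. ∎

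### 2.2 Three notions of interpolant

Fix $A$ and $L$. The atoms of $A$ outside $L$ are *private*. A type is *public* if it contains no private atom. Let $\mathcal B_\times\subseteq\mathcal B_+\subseteq\mathcal B_\bot$ be the classes of sum-free public types, of $\bot$-free public types, and of all public types.

**Definition 4** (Interpolants). Let $\mathcal B$ be one of these classes. A type $I\in\mathcal B$ is, for $A$ and $\mathcal B$:

- a *uniform* interpolant if every $t\in\mathrm{Tm}(A,B)$ with $B\in\mathcal B$ equals $u\circ v$ for some $v\in\mathrm{Tm}(A,I)$ and $u\in\mathrm{Tm}(I,B)$;
- a *strongly uniform* interpolant if one $v$ works for all $B$ and $t$;
- an *exact* interpolant if, for that $v$, the term $u$ is moreover unique.

The same definitions apply to a context in place of $A$. An exact interpolant is the value at $A$ of a partial left adjoint to the inclusion of $\mathcal B$, so it is unique up to isomorphism.

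The question in [LS26] is phrased with reduction of $u\circ v$ to $t$. We use equality, as the interpolation theorems of that paper do. Our negative results hold a fortiori for reduction. Our positive results concern equality only.

### 2.3 From types to signatures

**Definition 5** (Hereditary Harrop types, after [MNPS91]). Let $X$ range over private atoms and $C$ over $\mathcal B_+$. The type $A$ is *hereditary Harrop* if it is a $D$ in the grammar

$$D::=C\mid X\mid D\times D\mid G\to D\qquad\qquad G::=C\mid X\mid G\times G\mid G+G\mid D\to G.$$

Thus $\bot$ does not occur, and sums containing a private atom occur only negatively. Every sum-free type qualifies. We parse maximal public subformulas as $C$.

Call $C\in\mathcal B_+$ *trivial* if it denotes a singleton when every atom denotes a two-element set. Atoms and sums are never trivial, a product is trivial when both factors are, and a function type is trivial when its codomain is. Hence trivial types are isomorphic to $\top$.

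**Definition 6** (Signature). A *signature* $\Sigma$ is a context whose variables, called *operations*, have the forms

$$f:X_1\to\dots\to X_k\to Y\quad(k\ge0),\qquad h:(X\to Y)\to Z,\qquad \mathsf{in}:C\to X,\qquad \mathsf{out}:X\to C.$$

Here $X_i,X,Y,Z$ are private atoms, called *sorts*, and $C\in\mathcal B_+$ is non-trivial. There may be several operations of each form.

**Lemma 7** (Naming). *From a hereditary Harrop type $A$ one computes in polynomial time a signature $\Sigma_A$ with bijections $\mathrm{Tm}(A,B)\cong\mathrm{Tm}(\Sigma_A,B)$ for all public $B$. These commute with post-composition. If $A$ is sum-free, so is $\Sigma_A$.*

*Proof.* Give each occurrence of a $D$ or a $G$ in $A$ a new sort $[D]$ or $[G]$. Take a constant $a:[A]$ and the operations below. The last column defines terms $e_D:[D]\to D$ and $e_G:G\to[G]$.

| occurrence | operations | defining equation |
|---|---|---|
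| $D=C$ | $\mathsf{out}:[D]\to C$ | $e_D=\mathsf{out}$ |
| $D=X$ | $f:[D]\to X$ | $e_D=f$ |
| $D=D_1\times D_2$ | $f_i:[D]\to[D_i]$ | $\pi_i(e_D\,z)=e_{D_i}(f_i\,z)$ |
| $D=G\to D'$ | $f:[D]\to[G]\to[D']$ | $e_D\,z\,w=e_{D'}(f\,z\,(e_G\,w))$ |
| $G=C$ | $\mathsf{in}:C\to[G]$ | $e_G=\mathsf{in}$ |
| $G=X$ | $f:X\to[G]$ | $e_G=f$ |
| $G=G_1\times G_2$ | $f:[G_1]\to[G_2]\to[G]$ | $e_G(w_1,w_2)=f\,(e_{G_1}w_1)\,(e_{G_2}w_2)$ |
| $G=G_1+G_2$ | $f_i:[G_i]\to[G]$ | $e_G$ is the copairing of the $f_i\circ e_{G_i}$ |
| $G=D\to G'$ | $h:([D]\to[G'])\to[G]$ | $e_G\,w=h(\lambda y.\,e_{G'}(w\,(e_D\,y)))$ |

Let $\Phi$ substitute $e_A\,a$ for the variable $x:A$. Let $\Psi$ replace each new sort by the type it names, $a$ by $x$, and each other operation by the evident identity, projection, application, pairing or injection. Then $\Psi$ turns every $e_D$ and $e_G$ into an identity, so $\Psi\Phi t=t$.

Conversely, let $t\in\mathrm{Tm}(\Sigma_A,B)$ and let $M$ be a model of $\Sigma_A$. The value of $\Phi\Psi t$ in $M$ is the value of $t$ in a second model $M'$. There, new sorts denote the types they name, $a$ denotes $e_A(a^M)$, and the other operations are the evident ones.

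Relate $M$ to $M'$ by $z\sim e_D(z)$ at $[D]$, by $e_G(w)\sim w$ at $[G]$, and by equality at all other atoms. The defining equations show that the two interpretations of each operation are related. The logical relation is equality at public types, so $t$ has the same value in both models. Theorem 2 gives $\Phi\Psi t=t$.

Finally, for trivial $C$, delete $\mathsf{out}$ and turn $\mathsf{in}$ into a constant. This is an isomorphism of contexts. ∎

So $A$ and $\Sigma_A$ have the same interpolants of each kind. From now on we fix a signature $\Sigma$.

## 3 Queries and the criterion

### 3.1 The private part of a normal form

For every sort, fix countably infinitely many variables, called *tokens*.

**Definition 8** (Skeletons and queries). *Skeletons* are the well-sorted expressions

$$s::=x\mid\mathsf{in}(\square)\mid f(s_1,\dots,s_k)\mid h(\lambda y.s),$$

up to renaming of bound tokens. We call $\square$ a *hole* and $\lambda y$ a *binder*. The sort of a binder is the sort of $y$. For a set $\Lambda$ of sorts, a *$\Lambda$-query* is an expression $\mathsf{out}(s)$ whose free tokens, called *outer* tokens, have sorts in $\Lambda$.

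**Definition 9** (Answerable). $\Sigma$ is *answerable* if for each $h:(X\to Y)\to Z$ there is a skeleton of sort $Y$ whose only possible free token is one $y:X$. A type $A$ is answerable if $\Sigma_A$ is.

This holds, in particular, when all callbacks in $A$ have public result types.

Normal forms alternate between skeletons and public computation. *Split terms* express this. They are either public, $p$, or private, $s$:

- a public split term is a public variable, a term former of the calculus used at public types on public split terms, or $\mathsf{out}(s)$;
- $s::=x\mid\mathsf{in}(p)\mid f(s_1,\dots,s_k)\mid h(\lambda y.s)\mid\mathsf{case}(p,\ z.s,\ z.s)$.

**Lemma 10** (Split forms). *Let $B$ be public. If $B$ is $\bot$-free or $\Sigma$ is answerable, every $t\in\mathrm{Tm}(\Sigma,B)$ equals a split term. If $B$ and $\Sigma$ are sum-free, that term contains no $\mathsf{case}$.*

*Proof.* First allow $\mathsf{raise}\,p$ as an additional private term. We argue by induction on normal forms, in contexts that extend $\Sigma$ by tokens and public variables.

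A neutral that starts with a public variable, or with $\mathsf{out}$ applied to an argument, has public type, and its further arguments have public types. The type of any other neutral is a sort, or a function type mentioning a sort. In particular, the scrutinees of $\mathsf{case}$ and $\mathsf{raise}$ are public. So we only meet normal forms at public types, at sorts, and at the types $X\to Y$ of arguments of an $h$.

The first two kinds have the required form. A normal form $m:X\to Y$ is an abstraction, an $f$ missing one argument, a $\mathsf{case}$ or a $\mathsf{raise}$. In each case $m\,y$ equals a private term $s$, by β-reduction and commuting conversions, and then $m=\lambda y.s$. The subformula property now settles the $\bot$-free and sum-free cases.

Suppose $\Sigma$ is answerable. We show simultaneously that every public term equals a split term, and that every private term equals a tree of cases on split terms whose leaves are split terms or $\mathsf{raise}\,p$ with $p$ split. Recall that all terms of a type are equal in a context with a term $p:\bot$.

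For $f(\vec s\,)$, pull the trees of the arguments outside $f$, and replace by $\mathsf{raise}\,p$ any leaf that has such an argument. For $\mathsf{out}(s)$, push $\mathsf{out}$ to the leaves, where $\mathsf{raise}$ becomes public. For $h(\lambda y.s)$, replace each leaf $\mathsf{raise}\,p$ of $s$ by the skeleton of Definition 9, with $\mathsf{raise}\,p$ in its holes. The remaining cases are immediate. ∎

### 3.2 Finitary signatures

A subterm of a query has a *position* $\pi=(\Theta;Y)$, which records the tokens $\Theta$ bound above it and its sort $Y$. Let $\mathrm{Sk}_\Lambda(\pi)$ be the set of skeletons of sort $Y$ whose free tokens belong to $\Theta$ or have sorts in $\Lambda$. Replacing a subterm at position $\pi$ of a $\Lambda$-query by a member of $\mathrm{Sk}_\Lambda(\pi)$ gives a $\Lambda$-query again. We use this constantly.

The position is *rigid* for $\Lambda$ if $\mathrm{Sk}_\Lambda(\pi)$ consists of a single skeleton, and that skeleton has no hole. A binder is *open* for $\Lambda$ if the position of its body is not rigid. Under an open binder the client has a choice to make, and can make it by issuing further queries about the bound token.

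**Definition 11** (Live sorts). Let $\Lambda_0=\emptyset$. Let $\Lambda_{i+1}$ be the set of sorts of binders that occur in $\Lambda_i$-queries and are open for $\Lambda_i$. This step is monotone, so the sequence increases. Its limit $\Lambda$ is the set of *live* sorts.

From now on "query", "rigid" and "open" refer to this $\Lambda$. A sort is *observable* if some query has an outer token of that sort. A binder is *active* if it is open and its sort is observable. Write $X\succ Y$ if some query has both an outer token of sort $X$ and an active binder of sort $Y$.

**Definition 12** (Finitary). $\Sigma$ is *finitary* if:

- **(F1)** the heights of queries are bounded;
- **(F2)** no query has two occurrences of outer tokens;
- **(F3)** no query has an outer token under an active binder;
- **(F4)** the relation $\succ$ is acyclic.

**Theorem 13** (Uniform interpolation, with sums). *For a hereditary Harrop type $A$, the following are equivalent:*

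1. *$A$ has a uniform interpolant for $\mathcal B_+$;*
2. *$A$ has a strongly uniform interpolant for $\mathcal B_+$;*
3. *$A$ has an exact interpolant for $\mathcal B_+$;*
4. *$\Sigma_A$ is finitary.*

*These conditions are necessary for $A$ to have a uniform interpolant for $\mathcal B_\bot$. If $A$ is answerable, they imply that $A$ has a strongly uniform interpolant for $\mathcal B_\bot$.*

The proof occupies Secs. 4 and 5.

**Example 14.** Let $X,Y$ be private and $q,r$ public. All the following types are answerable. Interpolants are given up to isomorphism.

| $A$ | outcome |
|---|---|
| $(X\to X)\to q$ | $q$ |
| $((X\to q)\to q)\times(X\to r)$ | $(r\to q)\to q$ |
| $((X\to Y)\to q)\times(X\to r)\times Y\times Y$ | $(r\to\top+\top)\to q$ |
| $X\times(X\to X)\times(X\to q)$ | none: (F1) fails |
| $((X\to q)\to q)\times(X\to X\to q)$ | none: (F2) fails |
| $(X\to X\to X)\to q$ | none: (F3) fails |
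| $((X\to q)\to q)\times(X\to(X\to q)\to q)$ | none: (F4) fails |

## 4 Interpolation

In this section $\Sigma$ is finitary, and all positions are positions that occur in queries.

The *shape* of a skeleton at position $\pi$ is obtained by replacing the body of each outermost active binder by a mark $\blacksquare$. For a finite set $\Delta$ of outer tokens, let $\mathrm{Sh}_\Delta(\pi)$ be the set of shapes at $\pi$ whose outer tokens lie in $\Delta$. It is finite by (F1). By (F2) and (F3), a query has at most one outer token, and this token survives in its shape.

**Definition 15** (The interpolant). For a shape $\sigma$, the type $\mathrm{Arg}(\sigma)$ is a product with

- a factor $C$ for each occurrence of $\mathsf{in}(\square)$, where $C$ is the domain of $\mathsf{in}$;
- a factor $O(Y)\to T_\emptyset(\pi')$ for each occurrence of $h(\lambda y.\blacksquare)$, where $y:Y$ and $\pi'$ is the position of the body.

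The other types are

$$T_\Delta(\pi)=\sum_{\sigma\in\mathrm{Sh}_\Delta(\pi)}\mathrm{Arg}(\sigma),\qquad O(X)=\prod_{\mathsf{out}(\sigma)\ni x}(\mathrm{Arg}(\sigma)\to C),\qquad E=\prod_{\mathsf{out}(\sigma)\text{ closed}}(\mathrm{Arg}(\sigma)\to C).$$

Here $C$ is the codomain of $\mathsf{out}$. The first product ranges over shapes of queries whose outer token is a fixed $x:X$, the second over shapes of closed queries. In particular $O(X)=\top$ if $X$ is not observable.

This recursion is well founded. Refilling the marks of a query shape that contains $x:X$ always gives a query containing $x$. So every $O(Y)$ met while unfolding $O(X)$ through $\mathrm{Arg}$ and $T$ satisfies $X\succ Y$. We may therefore use induction along $\succ$, by (F4), with an inner induction on the largest height of a skeleton of shape $\sigma$, by (F1).

By (F3), each sum $T_\emptyset(\pi')$ above is non-empty. Thus $E\in\mathcal B_+$, and all its atoms occur in $\Sigma$.

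The same recursion defines terms over $\Sigma$. For $a:\mathrm{Arg}(\sigma)$, obtain $\mathrm{dec}_\sigma(a)$ from $\sigma$ as follows, where $a_j$ is the component of $a$ for the occurrence in question:

$$\mathsf{in}(\square)\ \mapsto\ \mathsf{in}(a_j),\qquad\qquad h(\lambda y.\blacksquare)\ \mapsto\ h\big(\lambda y.\,\mathrm{dec}(a_j\,(\mathrm{obs}\,y))\big).$$

On $T_\Delta(\pi)$, the map $\mathrm{dec}$ is the copairing of the $\mathrm{dec}_\sigma$. Finally, $\mathrm{obs}\,x:O(X)$ and $v:E$ are the tuples with components $\lambda a.\,\mathsf{out}(\mathrm{dec}_\sigma(a))$.

Thus $T$ is a type of public codes for private terms, and $\mathrm{obs}\,x$ is the record of methods that stands in for the token $x$.

**Proposition 16** (Factorisation). *Every split term in $\mathrm{Tm}(\Sigma,B)$, with $B$ public, equals $u\circ v$ for some $u\in\mathrm{Tm}(E,B)$.*

*Proof.* Let $\Gamma$ be a public context and $\Delta$ a finite set of tokens of live sorts. Write $\Gamma^\Delta$ for the public context $\Gamma,\ e:E,\ (o_x:O(X))_{(x:X)\in\Delta}$. Let $\gamma$ substitute $v$ for $e$ and $\mathrm{obs}\,x$ for each $o_x$. We prove two statements by mutual induction.

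**(a)** For every public split term $\Sigma,\Gamma,\Delta\vdash p:B$ there is $\Gamma^\Delta\vdash p^*:B$ with $p^*\gamma=p$.

**(b)** Let $\pi=(\Theta;Z)$ be a position whose tokens $\Theta$ have live sorts. For every private split term $\Sigma,\Gamma,\Delta,\Theta\vdash s:Z$ there is $\Gamma^{\Delta\cup\Theta}\vdash s^*:T_\Delta(\pi)$ with $\mathrm{dec}(s^*\gamma)=s$.

In (b), choosing a branch of each $\mathsf{case}$ and erasing public subterms turns $s$ into a member of $\mathrm{Sk}_\Lambda(\pi)$. So the positions to which we descend do occur in queries.

*Public term formers.* The translation commutes with these, extending $\Gamma$ under binders.

*Case $p=\mathsf{out}(s)$.* Apply (b) with $\Theta$ empty, and analyse $s^*$ by cases. A branch provides a shape $\sigma$ and $a:\mathrm{Arg}(\sigma)$. If $\sigma$ is closed, apply the component $\mathsf{out}(\sigma)$ of $e$ to $a$. Otherwise, by (F2), $\sigma$ contains exactly one $x\in\Delta$, and we use that component of $o_x$. After $\gamma$ the branch is $\mathsf{out}(\mathrm{dec}_\sigma(a))$, so $p^*\gamma=\mathsf{out}(\mathrm{dec}(s^*\gamma))=p$.

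*Cases $s=x$, $\mathsf{in}(p)$ and $\mathsf{case}(p,z.s_1,z.s_2)$.* Apply (a) to $p$, with $\Delta\cup\Theta$ for $\Delta$. Take respectively $\star$ in the summand $x$, the term $p^*$ in the summand $\mathsf{in}(\square)$, and $\mathsf{case}(p^*,z.s_1^*,z.s_2^*)$.

*Case $s=f(s_1,\dots,s_k)$.* Analyse every $s_i^*$ by cases. From shapes $\sigma_i$ and arguments $a_i$, return the concatenation of the $a_i$ in the summand $f(\sigma_1,\dots,\sigma_k)$.

*Case $s=h(\lambda y.s')$.* Let $y:Y$, and let $\pi'$ be the position of the body. There are three subcases.

If $\pi'$ is rigid, then $s'$ equals its unique skeleton $s_0$. This follows by a separate induction on $s'$: positions below a rigid one are rigid, $\mathsf{in}$ cannot occur, and a $\mathsf{case}$ with two equal branches not using $z$ is redundant. We return $\star$ in the summand $h(\lambda y.s_0)$.

Otherwise $Y$ is live, and (b) gives $s'^*:T_\Delta(\pi')$, which may use $o_y$. If $Y$ is observable, the binder is active, and $T_\Delta(\pi')=T_\emptyset(\pi')$ by (F3). We return $\lambda o_y.s'^*$ in the summand $h(\lambda y.\blacksquare)$. It decodes to $h(\lambda y.\mathrm{dec}(s'^*\gamma))=s$.

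If $Y$ is not observable, then $O(Y)=\top$. Substitute $\star$ for $o_y$, analyse the result by cases, and send the summand $\sigma$ to the summand $h(\lambda y.\sigma)$. After $\gamma$ the scrutinee does not mention $y$. The η-law for sums therefore moves the case analysis under $h(\lambda y.-)$, and the code decodes to $s$.

The proposition is (a) with $\Gamma$ and $\Delta$ empty. ∎

## 5 Generic models

Necessity and uniqueness both need models in which different queries have prescribed answers. We cannot simply make all operations injective, since an operation $h:(X\to X)\to X$ is not injective once $X$ has two elements. Instead we let $h$ inspect its argument only at tokens, and only up to finitely many exceptions.

### 5.1 Independence of queries

Let $\rho$ assign a non-empty finite set to each public atom. A model of $\Sigma$ is *over $\rho$* if it extends this assignment. Its sorts may be infinite.

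**Definition 17** (Tabulated terms). *Tabulated terms* are defined inductively, up to renaming of bound tokens, by

$$c::=x\mid\mathsf{in}(b)\mid f(c_1,\dots,c_k)\mid h(\lambda y.F),\qquad b\in\llbracket C\rrbracket .$$

A *tabulated query* is an expression $R=\mathsf{out}(c)$. Its *answers* are the elements of the codomain of $\mathsf{out}$. The *table* $F$ consists of

- a finite set $S$ of tabulated queries, each having $y$ free;
- a function from assignments of answers on $S$ to tabulated terms of the appropriate sort, which depends on every coordinate.

The free tokens of $h(\lambda y.F)$ are those of $S$ and of the values of $F$, except $y$. The *rank* of a term is its height, where members of $S$ and values of $F$ count as children. The rank of $\mathsf{out}(c)$ is that of $c$.

Any function on assignments to such a set $S$ gives a table, by dropping the coordinates on which it does not depend. Functions on $S$ and $S'$ give the same table exactly when they agree on all assignments to $S\cup S'$.

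Tabulated terms have a value in any model over $\rho$, once their free tokens are interpreted. The only clause that needs comment is for $h(\lambda y.F)$. We apply $h$ to the function that, given a value for $y$, evaluates the queries of $S$ to an assignment $\alpha$ and then evaluates $F(\alpha)$.

**Theorem 18** (Independence). *Let $R_1,\dots,R_n$ be distinct closed tabulated queries, and let $b_i$ be an answer to $R_i$. Some model of $\Sigma$ over $\rho$ gives each $R_i$ the value $b_i$.*

*Proof.* *A generic valuation.* We first extend $R_i\mapsto b_i$ to an assignment $\nu$ of answers to all tabulated queries, closed or not, with the following property.

> $(*)$ Let $S$ be a finite set of tabulated queries, each having $y$ free, and let $\alpha$ be an assignment on $S$. Then infinitely many tokens $y'$ satisfy $\nu(R[y'/y])=\alpha(R)$ for all $R\in S$.

There are countably many triples $(S,y,\alpha)$. List them so that each appears infinitely often. At each step $\nu$ is defined on finitely many queries. Pick a new $y'$ that is free neither in those nor in $S$. The queries $R[y'/y]$ are distinct and contain $y'$, so they are still unassigned, and we assign them as required. At the end, complete $\nu$ arbitrarily.

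*The sorts.* A *germ* on the tokens of a sort is a function on them, up to change at finitely many tokens. Let $(M_Z)_Z$ be the least family in which $M_Z$ is the disjoint union of

- the tokens of sort $Z$;
- a copy of $\llbracket C\rrbracket$ for each $\mathsf{in}:C\to Z$;
- a copy of $\prod_iM_{X_i}$ for each $f:X_1\to\dots\to X_k\to Z$;
- the germs from tokens of sort $X$ to $M_Y$, for each $h:(X\to Y)\to Z$.

All arities are countable, so the family is reached after $\omega_1$ iterations. Interpret $\mathsf{in}$ and $f$ by the injections. Let $h$ send $\varphi$ to the germ of its restriction to tokens.

*Embedding tabulated terms.* Define $|c|\in M$ by induction on rank. Put $|x|=x$, and let $|\cdot|$ commute with $\mathsf{in}$ and $f$. Let $|h(\lambda y.F)|$ be the germ, in the summand $h$, of

$$y'\mapsto\big|F(\alpha_{y'})[y'/y]\big|,\qquad\text{where }\alpha_{y'}(R)=\nu(R[y'/y]).$$

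Here $y'$ ranges over the cofinitely many tokens that are not free in $h(\lambda y.F)$.

We claim that $|\cdot|$ is injective, by induction on rank. The only non-trivial case is that of two distinct tables $F,F'$, on sets $S,S'$, under the same $h(\lambda y.-)$. Some assignment $\alpha$ on $S\cup S'$ has $F(\alpha)\ne F'(\alpha)$. By $(*)$, infinitely many fresh $y'$ have $\alpha_{y'}=\alpha$. For these, $F(\alpha)[y'/y]\neq F'(\alpha)[y'/y]$, and their images differ by induction. So the germs differ.

*The outputs.* By injectivity we may set $\mathsf{out}(|c|)=\nu(\mathsf{out}(c))$. We define $\mathsf{out}$ arbitrarily elsewhere, which is possible since $\llbracket C\rrbracket\neq\emptyset$.

Interpret each token by itself. By induction on rank, $c$ has value $|c|$ and $R$ has value $\nu(R)$. Indeed, under a binder and for fresh $y'$, evaluating with $y\mapsto y'$ is the same as evaluating after renaming $y$ to $y'$. The finitely many other tokens do not affect the germ. In particular $R_i$ has value $b_i$. ∎

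### 5.2 Necessity

In this subsection every public atom denotes a two-element set. By Definition 6, every hole has at least two possible values and every tabulated query has at least two answers.

**Lemma 19** (Unbounded rank). *If $\Sigma$ is not finitary, closed tabulated queries have unbounded rank.*

*Proof.* An *instance* of a skeleton is obtained by filling its holes with elements and giving every binder a constant table, with $S=\emptyset$. At the body of an open binder there are two distinct instances, coming from two skeletons or from two fillings of a hole.

*Plugging.* Let $Q$ be a query with an open binder $\lambda y$, and let $c_0\ne c_1$ be instances at the position of its body. Let $S$ be a non-empty finite set of tabulated queries with $y$ free, and fix an assignment $\alpha_0$ on $S$. The function sending $\alpha_0$ to $c_1$ and every other assignment to $c_0$ depends on all coordinates.

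Write $Q[S]$ for the result of putting this table at the binder and instantiating the rest of $Q$, capturing no token of $S$ other than $y$. Its rank exceeds the rank of every member of $S$. Its free tokens are those of $S$ except $y$, together with the outer tokens of $c_0$, of $c_1$, and of $Q$ outside the body.

*Closing.* Call a tabulated query *live* if its free tokens have live sorts. For a live sort $Y$, say $Y\in\Lambda_{i+1}\setminus\Lambda_i$, fix a $\Lambda_i$-query $Q_Y$ with a binder of sort $Y$ that is open for $\Lambda_i$. Choose $c_0,c_1$ with outer tokens of sorts in $\Lambda_i$.

Let $R$ be live, with a free token $y:Y$. Passing to $Q_Y[\{R\}]$ removes $y$, keeps the other free tokens, and adds only tokens whose sorts became live earlier than $Y$. By the multiset ordering, repeating this ends in a closed query. Each step removes one token and raises the rank. So the final rank is at least the rank of $R$ plus its number of free tokens.

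It therefore suffices to find live tabulated queries with unbounded rank, or with unboundedly many free tokens.

*If (F1) fails,* instances of queries have unbounded rank.

*If (F2) or (F3) fails,* we first find a live $R(x,z)$ with two distinct free tokens. For (F2), give the two occurrences different names and take an instance. For (F3), let $Q$ have an active binder $\lambda y$ whose body $s(x)$ contains an outer token $x$. Let $c_0,c_1$ be instances of $s(x)$ and $s(z)$, with $z$ fresh. The sort of $y$ is observable, so some instance $R_0$ of a query has $y$ free. Take $R=Q[\{R_0\}]$.

Now let $z:Z$, and let $x_1,\dots,x_n$ be fresh tokens of the sort of $x$. Then $Q_Z[\{R(x_1,z),\dots,R(x_n,z)\}]$ is live and has at least $n$ free tokens.

*If (F3) holds and (F4) fails,* consider a step $X\succ Y$ of a cycle, witnessed by $Q$. Its outer token lies outside the body of the active binder. If a live $R$ has a free token of sort $Y$, rename that token to the bound one. Then $Q[\{R\}]$ is live, has larger rank, and has a free token of sort $X$. Sorts on the cycle are observable, so we can start, and we can go round the cycle indefinitely. ∎

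**Proposition 20** (Necessity). *If $\Sigma$ is not finitary, then for every public type $I$ there are $B\in\mathcal B_+$ and $t\in\mathrm{Tm}(\Sigma,B)$ such that $t$ does not factor through $I$.*

*Proof.* Choose $n$ with $2^n>|\llbracket I\rrbracket|$. By Lemma 19 there are distinct closed tabulated queries $R_1,\dots,R_n$.

Each is defined by a λ-term with public *parameters*, whose intended values depend only on $\rho$. For $\mathsf{in}(b)$, use a parameter of type $C$ standing for $b$. For a table with $k$ queries and $m$ values, use a parameter

$$\chi:C_1\times\dots\times C_k\to\underbrace{\top+\dots+\top}_{m}$$

that selects the value. Apply it to the terms for the $k$ queries, and branch on the result.

Let $t$ be the tuple of these $n$ terms, abstracted over all parameters. Its type $B$ is in $\mathcal B_+$. By Theorem 18, $t$ takes at least $2^n$ values in $\llbracket B\rrbracket$ as the model over $\rho$ varies.

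Suppose $t=u\circ w$ with $u\in\mathrm{Tm}(I,B)$. By Theorem 1 we may assume that $u$ mentions no sort, so it denotes the same function $\llbracket I\rrbracket\to\llbracket B\rrbracket$ in all these models. Then $t$ takes at most $|\llbracket I\rrbracket|$ values, a contradiction. ∎

### 5.3 Uniqueness

**Proposition 21** (Uniqueness). *Let $\Sigma$ be finitary, $B\in\mathcal B_+$ and $u,u'\in\mathrm{Tm}(E,B)$. If $u\circ v=u'\circ v$, then $u=u'$.*

*Proof.* Let $\rho$ assign non-empty finite sets to the public atoms. By Lemma 3, it suffices to show that every element of $\llbracket E\rrbracket$ is the value of $v$ in some model over $\rho$.

Following the recursion of Definition 15, we associate a tabulated term $\sigma\langle a\rangle$ with each shape $\sigma$ and each $a\in\llbracket\mathrm{Arg}(\sigma)\rrbracket$, so that:

1. at a given position, $(\sigma,a)\mapsto\sigma\langle a\rangle$ is injective, and $\sigma\langle a\rangle$ has the same outer tokens as $\sigma$;
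2. $\sigma\langle a\rangle$ and $\mathrm{dec}_\sigma(a)$ have the same value in every model over $\rho$, for every interpretation of the tokens.

Holes are filled by the components of $a$, and binders that are not active get constant tables. Consider an occurrence $h(\lambda y.\blacksquare)$ with $y:Y$ and component $a_j$. Let $S_y$ consist of all $\mathsf{out}(\tau\langle b\rangle)$, where $\mathsf{out}(\tau)$ is a query shape with outer token $y$. By (1) for $Y$, these queries are distinct and have $y$ free. Hence $\llbracket O(Y)\rrbracket$ is the set of assignments on $S_y$. For such an assignment $\alpha$, the value $a_j(\alpha)$ is a pair $(\sigma',a')$. We use the table of $\alpha\mapsto\sigma'\langle a'\rangle$.

By (1) at the body, this table determines $a_j$. The shape $\sigma$ can also be read back, since whether a binder is active depends only on its sort and on the position of its body. The table contributes no outer token. This proves (1). By (2) for $Y$, the value of $\mathrm{obs}\,y$ is the tuple of values of $S_y$. So the table and $a_j(\mathrm{obs}\,y)$ select the same code, which proves (2).

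In the same way, $\llbracket E\rrbracket$ is the set of assignments on the finitely many distinct closed queries $\mathsf{out}(\sigma\langle a\rangle)$, and $v$ denotes the tuple of their values. Theorem 18 realises every such assignment. ∎

*Proof of Theorem 13.* By Lemma 7 we may work with $\Sigma_A$. Clearly (3) implies (2), and (2) implies (1). By Proposition 20, a uniform interpolant for $\mathcal B_+$ or for $\mathcal B_\bot$ forces (4). Given (4), Lemma 10 and Propositions 16 and 21 show that $E$ is exact for $\mathcal B_+$. If $A$ is answerable, Lemma 10 and Proposition 16 apply to all public $B$, so $E$ is strongly uniform for $\mathcal B_\bot$. ∎

The universal property also describes all the other interpolants.

**Corollary 22** (Least interpolant). *Let $A$ be hereditary Harrop with $\Sigma_A$ finitary. A type $I\in\mathcal B_+$ is a uniform interpolant for $\mathcal B_+$ if and only if $E$ is a retract of $I$.*

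*Proof.* If $I$ is uniform, then $v=u\circ w$ for some $w$ into $I$, and $w=u'\circ v$ for some $u'$. Uniqueness gives $u\circ u'=\mathrm{id}$. The converse is immediate. ∎

## 6 The calculus without sums

A client without sums cannot choose between skeletons. It can only fill holes, and the criterion simplifies accordingly.

**Definition 23** (Weakly finitary). Repeat the definitions of Sec. 3.2, now calling a binder *open* when its body contains a hole. This changes the live sorts, and with them the queries, observable sorts, active binders and $\succ$. A signature is *weakly finitary* if (F1), (F2) and (F4) hold for the new notions.

**Theorem 24** (Uniform interpolation, without sums). *For every sum-free type $A$, the following are equivalent:*

1. *$A$ has a uniform interpolant for $\mathcal B_\times$;*
2. *$A$ has a strongly uniform interpolant for $\mathcal B_\times$;*
3. *$A$ has an exact interpolant for $\mathcal B_\times$;*
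4. *$\Sigma_A$ is weakly finitary.*

*Proof.* We prove that (4) implies (3), and that (1) implies (4).

*The interpolant.* Use skeletons in place of shapes. Let $\mathrm{Arg}(s)$ have, for the $j$-th hole of $s$, the factor

$$O(Y_1)\to\dots\to O(Y_m)\to C_j,$$

where $y_1:Y_1,\dots,y_m:Y_m$ are bound above that hole and $C_j$ is its type. Let $\mathrm{dec}_s(a)$ fill the hole with $a_j\,(\mathrm{obs}\,y_1)\cdots(\mathrm{obs}\,y_m)$. Define $O$, $E$, $\mathrm{obs}$ and $v$ as before. The products are finite by (F1). The recursion is well founded by (F4), since $O(Y)=\top$ for unobservable $Y$. All these types are sum-free.

*Factorisation.* By Lemma 10, split terms now contain no $\mathsf{case}$. We prove statement (a) of Proposition 16 by induction. A term $\mathsf{out}(s)$ is a query with public terms $p_j$ in its holes. The binders above a hole are open, so their sorts are live, and the induction hypothesis gives $p_j^*$. By (F2) the query indexes a component of $e$ or of one $o_x$. Apply that component to the tuple $(\lambda o_{y_1}\dots o_{y_m}.\,p_j^*)_j$.

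*Uniqueness.* Define $s\langle a\rangle$ from the root of $s$ downwards. At an open binder $\lambda y.s'$ use the table of $\alpha\mapsto s'\langle a\alpha\rangle$. Here $\alpha\in\llbracket O(Y)\rrbracket$ is an assignment on $S_y$, and $a\alpha$ applies to $\alpha$ each component for a hole below the binder. Other binders get constant tables. On reaching a hole, its component has become an element of $\llbracket C_j\rrbracket$.

All values of a table have the same underlying skeleton. So $s\langle a\rangle$ determines $s$, and has the same outer tokens. Following the tables recovers each value $a_j\,\alpha_1\cdots\alpha_m$, so it also determines $a$. This is property (1) in the proof of Proposition 21. Property (2) again follows because $\mathrm{obs}\,y$ denotes the tuple of values of $S_y$. The rest of that proof is unchanged.

*Necessity.* In the proof of Lemma 19, always take for $c_0,c_1$ two instances of the given body that differ at exactly one hole. Then $Q[S]$ keeps every outer token of $Q$, so the argument for (F4) no longer needs (F3). The closing argument and the arguments for (F1) and (F2) are unchanged.

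The resulting queries are definable without sums. For $Q[\{R_1,\dots,R_k\}]$, put $\chi(R_1,\dots,R_k)$ in the chosen hole, with a parameter $\chi:C_1\times\dots\times C_k\to C$. This has the intended value, because the $R_i$ do not mention the tokens bound between $\lambda y$ and the hole. The proof of Proposition 20 now produces $B\in\mathcal B_\times$. ∎

The two criteria differ. The type $(X\to X\to X)\to q$ has no holes, hence no live sorts in the new sense, and $q\times q$ is its exact interpolant for $\mathcal B_\times$. By Example 14, it has no uniform interpolant for $\mathcal B_+$.

## 7 Deciding the criteria

**Theorem 25** (Complexity). *Given $A$ and $L$, deciding whether $A$ has a uniform interpolant is PSPACE-complete, both for hereditary Harrop types and $\mathcal B_+$, and for sum-free types and $\mathcal B_\times$.*

*Proof.* *Upper bound.* Fix a set $\Lambda$ of sorts. The *state* of a position $(\Theta;Y)$ is $(m,Y)$, where $m$ counts the usable tokens of each sort, capped at 2. Thus $m=2$ on $\Lambda$. States have polynomial size.

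Whether a position is inhabited by a skeleton depends only on its state. In a smallest skeleton, no branch repeats a pair consisting of the support of $m$ and $Y$. Otherwise the lower subterm could replace the upper one, after replacing tokens by others of the same sort. Supports only grow along a branch, so the height is quadratic in the number of sorts. Depth-first search thus decides inhabitation in polynomial space.

A *move* at $(m,Y)$ is a usable token of sort $Y$, an input into $Y$, or an operation $f$ or $h$ into $Y$ whose argument states are all inhabited. Draw an edge from a state to each argument state of each of its moves. The *roots* are the inhabited states of the positions $(\emptyset;X)$, for $\mathsf{out}:X\to C$. Paths from roots are exactly the paths from the root of a $\Lambda$-query. Two paths that separate at different arguments of one $f$ lie in a common query.

Each notion we need is a property of this graph.

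- An inhabited state is non-rigid exactly when it reaches, in zero or more steps, a state with an input move or with two moves.
- A body can contain a hole exactly when its state reaches an input move.
- An outer token can be placed exactly at the states whose sort is in $\Lambda$.
- Heights are unbounded exactly when a cycle is reachable from a root.

The remaining conditions are that a sort has an open binder, that it is observable, that (F2) or (F3) fails, and that $X\succ Y$. Each asserts the existence of one path or of two separating paths, with tests of the above kinds along the way. Such paths can be guessed one state at a time. By Savitch's theorem all these conditions are decidable in polynomial space.

The live sorts are computed in at most as many rounds as there are sorts. The relation $\succ$ has polynomial size, so we can compute it and test it for cycles.

*Lower bound.* Provability of an implicational formula $\varphi$ is PSPACE-complete [Sta79]. Take fresh atoms $X,q$, let $L=\{q\}$, and put

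$$A=(\varphi\to X)\times(X\to X)\times(X\to q).$$

If $\varphi$ is provable, the counting argument of Sec. 1 applies, with the first component interpreted by a constant function. So $A$ has no uniform interpolant.

Suppose $\varphi$ is not provable. Then $A\nvdash q$, since substituting $\varphi$ for both $X$ and $q$ makes $A$ provable. As $\Sigma_A$ has no inputs, a closed query would be a term of type $q$. So there is no closed query, no live sort, and no query at all. Both criteria hold. Since PSPACE is closed under complement, both problems are PSPACE-hard. ∎

## 8 Related work

**Proof-relevant interpolation.** The closest work is that of Lennon-Bertrand and Saurin [LS26], from which we take the question and the normal forms. Their theorem, like Čubrić's [Čub94], interpolates one term at a time. So do Kanazawa's strongest interpolants for implicational deductions [Kan06], Saurin's results for sequent calculi [Sau25], and their extension to cuts and circular proofs by Osorio-Valencia and Saurin [OS26]. Here a single type must serve all terms.

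**Existence of uniform interpolants.** When a logic lacks uniform interpolation, existence becomes a decision problem. Lutz and Wolter [LW11] solved it for the description logic $\mathcal{ALC}$. Jung, Kołodziejski and Wolter [JKW26] showed it undecidable for hybrid modal logic. For intuitionistic provability, Pitts' theorem makes the problem trivial. We know of no earlier decision result for its proof-relevant form.

**Eliminating type quantifiers.** An exact interpolant is a quantifier-free counterpart of $\exists\vec X.A$, as seen by monomorphic clients. Pistone and Tranchini [PT21] give sufficient conditions for eliminating quantifiers from System F types by Yoneda isomorphisms. Bernardy, Jansson and Claessen [BJC10] use related isomorphisms for testing. Lemma 7 is a Yoneda argument of this kind, combined with the familiar naming of subformulas. We treat only one block of existential quantifiers, but our conditions are also necessary. Condition (F2) gives a precise form to the observation of Reynolds [Rey75] and Cook [Coo09] that operations on two abstract values separate abstract data types from objects.

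**Equality with sums.** Our tables follow the normal forms of Altenkirch, Dybjer, Hofmann and Scott [ADHS01] and of Balat, Di Cosmo and Fiore [BDF04], where a test stays under a binder only if it depends on the bound variable. Theorem 18 is in the tradition of the separation results of Dougherty and Subrahmanyam [DS00] and of Scherer [Sch17]. Property $(*)$ imitates the extension property of the random graph. The cycle test for (F1) descends from Ben-Yelles' method for counting inhabitants [Ben79].

## 9 Conclusion

**Summary.** We have determined which sum-free types, and which hereditary Harrop types in the presence of non-empty sums, have proof-relevant uniform interpolants. In both settings the weakest formulation already implies the strongest. If some type mediates every term, even with a different first factor each time, then a computable type does so with a universal property. Otherwise, two-element sets for the public atoms refute every candidate.

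**Future work.**

*The remaining types.* Our classification does not cover the whole calculus with sums. With a private atom under a positive sum, the availability of a query depends on the answers to other queries. With $\bot$ in the conclusion, a client can discharge an unanswerable callback by contradiction, which creates queries that establish a fact without carrying data. Neither phenomenon is captured by Definition 12. We do not know whether uniform and strongly uniform interpolation still coincide in these cases, or when $\bot$ occurs in $A$.

*Reduction and formalisation.* Proposition 16 uses η-laws, so the variant in which $u\circ v$ must reduce to $t$ needs a separate positive argument. Our proofs have not been machine-checked. The mutual induction of Sec. 4 would be a natural addition to the development of [LS26].
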